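\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Pp}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title[Law-Preserving Extrapolation Via Level Sets]{Law-Preserving Extrapolation Via Level Sets: Persistence Is Optimal for Invertible Log-Concave Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We forecast a stationary random function in real time at a fixed horizon, under the condition that the forecasts have the same finite-dimensional distributions as the function itself. The error is the mean volume of the symmetric difference of excursion sets. For invertible moving average processes with a log-concave kernel and any noise with a finite logarithmic moment, we prove that no such forecast, even a nonlinear or randomized one, beats the last observed value at any level or horizon. For purely nondeterministic Gaussian sequences, log-concavity of the Wold coefficients is also necessary for this. For arbitrary stationary fields, we give a lower bound for the error which is linear in the horizon.
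\end{abstract}

\maketitle

\section{Introduction}

Kriging surfaces vary less than the data, so their excursion sets have the wrong size. Geostatistics has two standard remedies: conditional simulation \cite{Lan} and kriging with a prescribed variance \cite{AC}. Das, Makogin and Spodarev \cite{DMS} proposed a version of the second one which needs no moments. Among linear predictors with the correct univariate law, they minimize the expected volume of the symmetric difference of the true and the predicted excursion sets. They solved this problem for Gaussian fields, and left open the heavy-tailed case and the choice of levels. The approach was developed in \cite{MS,MSS}. For the related optimal prediction of extreme events, see \cite{BS}.

The univariate constraint fixes the mean volume of the excursions, but not their number or duration. In \cite{DMS} it serves as a cheap substitute for the equality in law which conditional simulation provides. We ask for the best extrapolator when the \emph{whole} law is imposed and the data arrive over time. At each time $t$, a forecast $Y(t)$ of $X(t+\tau)$ is issued, and the process $Y$ has to be distributed as $X$. Conditional simulation does not solve this problem, since values drawn from successive conditional laws do not in general form a copy of $X$. One admissible forecast is \emph{persistence}, $Y(t)=X(t)$, which ignores the current trend.

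Our main result (Theorem \ref{thm:main}) is that one often cannot do better. Let $X$ be an invertible moving average with a log-concave kernel, driven by i.i.d.\ or L\'evy noise with a finite logarithmic moment. Then every law-preserving forecast satisfies
\[
\Pp\big(X(t+\tau)>a,\ Y(t)>b\big)\le \Pp\big(X(t+\tau)>a,\ X(t)>b\big),\qquad a,b\in\R .
\]
Thus the problem has an exact solution which depends neither on the levels nor on the noise. This covers Mat\'ern processes of smoothness at least $1/2$ and their $\alpha$-stable analogues for all $\alpha\in(0,2]$. For autoregressions of order $p$ with a log-concave kernel, it suffices that any $p$ consecutive forecasts have the correct law (Theorem \ref{thm:AR}). At order two, passing from univariate to bivariate distributions therefore already removes all skill over persistence. For purely nondeterministic Gaussian sequences, log-concavity \emph{characterizes} the optimality of persistence at all levels (Theorem \ref{thm:iff}).

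Equality in law as a constraint on estimators is known in signal processing as perfect perception \cite{BM}. The closest earlier work we know is that of Freirich, Michaeli and Meir \cite{FMM}, who impose it on causal filters and construct linear filters for Gauss--Markov signals under squared loss. Wildi \cite{Wil} optimizes the sign accuracy of linear forecasts with a prescribed zero-crossing rate. Our admissible pairs $(X,Y)$ are the causal couplings of optimal transport \cite{Las,BBLZ}. There, synchronous couplings are known to be optimal under monotonicity conditions when causality is required in both directions \cite{Rus,BKR}, and in the one-sided problem for product sources and costs which separate over time \cite{BBLZ}. Our problem is one-sided, and its cost compares two different weighted sums of the whole past. The proof combines Lindeberg's replacement scheme with a count of the crossings of a rotating line.

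Section \ref{sect:general} states the problem and gives a lower bound for all stationary fields. Section \ref{sect:MA} treats moving averages, including uniqueness and a class of space--time fields. Section \ref{sect:Gauss} contains the Gaussian converse and the solution for squared loss. Section \ref{sect:num} compares the two constraints quantitatively.

We write $\T$ for $\Z$ or $\R$, equipped with counting or Lebesgue measure, $v$ for the volume on $\T\times\R^d$, $v_d$ for that on $\R^d$, and $\I$ for an indicator. The completed $\sigma$-algebra generated by a random function $X$ up to time $t$ is denoted by $\F^X_t$.

\section{Extrapolation via Level Sets in Real Time}\label{sect:general}

Let $X=\{X(t,x),\,t\in\T,\,x\in\R^d\}$ be a measurable strictly stationary real random field. For $d=0$ we drop $x$. Fix a horizon $\tau\in\T$, $\tau>0$. A \emph{forecast} is a measurable field $Y$ on the same probability space such that, for all $t\in\T$,
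\begin{equation}\label{eq:causal}
\F^Y_t \text{ and } \F^X_\infty \text{ are conditionally independent given } \F^X_t .
\end{equation}
This holds whenever each $Y(t,x)$ is computed from the values of $X$ up to time $t$ and from random numbers independent of $X$. Forecasts based on partial or noisy measurements are thus included. A forecast is \emph{law-preserving} if $Y$ and $X$ have the same finite-dimensional distributions. Delayed copies of $X$ are examples, and so are the outputs of causal all-pass filters if $X$ is centered Gaussian.

For a bounded Borel window $W\subset\T\times\R^d$ and a level $u\in\R$, put
\[
A_X(u)=\{(t,x)\in W: X(t+\tau,x)>u\},\qquad A_Y(u)=\{(t,x)\in W: Y(t,x)>u\}.
\]
Let $\varepsilon_u(t,x)$ be the probability that $(t,x)$ belongs to $A_X(u)\Delta A_Y(u)$. As in \cite[Theorem 2.1]{DMS}, the error of a forecast with the correct univariate law is
\begin{equation}\label{eq:err}
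\begin{split}
\E\, v\big(A_X(u)\Delta A_Y(u)\big)&=\int_W\varepsilon_u\,dv,\\
\varepsilon_u(t,x)&=2\Pp\big(X(0,0)>u\big)-2\Pp\big(X(t+\tau,x)>u,\ Y(t,x)>u\big).
\end{split}
\end{equation}
We minimize it over all law-preserving forecasts. Denote by
\[
b_u(T)=\E\min\{\pi_T,1-\pi_T\},\qquad \pi_T=\Pp\big(X(T,0)>u\mid\F^X_0\big),
\]
the smallest error probability of an unconstrained forecast at horizon $T$. It is nondecreasing in $T$, and positive unless $\{X(T,0)>u\}\in\F_0^X$.

\begin{theorem}\label{thm:speed}
Let $W=([0,T)\cap\T)\times V$ with $T\ge\tau$, and $k=\lfloor T/\tau\rfloor$. Every law-preserving forecast satisfies
\[
\E\, v\big(A_X(u)\Delta A_Y(u)\big)\ \ge\ \tau\, v_d(V)\, b_u(k\tau),\qquad u\in\R .
\]
\end{theorem}

\begin{proof}
Let $\mu$ be the common law of $X$ and $Y$. The formula $(\Pi f)(X)=\E[f(Y)\mid X]$ defines a positive contraction $\Pi$ of $L^1(\mu)$ with $\Pi1=1$. By \eqref{eq:causal}, if $f$ depends only on the path up to time $t$, then so does $\Pi f$.

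Fix $x\in V$, and let $\chi_t$ be the indicator that the path exceeds $u$ at $(t,x)$. Since $0\le\Pi\chi_t\le1$, we have $\|\Pi\chi_t-\chi_{t+\tau}\|_1=\varepsilon_u(t,x)$. Hence
\[
\|\Pi^k\chi_t-\chi_{t+k\tau}\|_1\le\sum_{j=0}^{k-1}\big\|\Pi^{k-1-j}\big(\Pi\chi_{t+j\tau}-\chi_{t+(j+1)\tau}\big)\big\|_1\le\sum_{j=0}^{k-1}\varepsilon_u(t+j\tau,x).
\]
The function $\Pi^k\chi_t$ takes values in $[0,1]$ and depends only on the path up to time $t$. So the left-hand side is at least $b_u(k\tau)$. Integrate over $t\in[0,\tau)$ and $x\in V$.
\end{proof}

\begin{remark}
Let $\T=\R$, and let the paths be continuous in time with a finite mean number $\lambda_u$ of crossings of $u$ per unit time. Then the error of persistence is at most $\lambda_u\tau\, v(W)$. If $b_u(T/2)>0$, persistence thus has the optimal order as $\tau\to0$, however smooth $X$ is.
\end{remark}

\section{Extrapolation of Moving Averages}\label{sect:MA}

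We now determine the exact optimum for the processes
\[
X(t)=\int_{(-\infty,t]}g(t-s)\,\Lambda(ds),\qquad t\in\T,
\]
where $g=0$ on the negative half-axis. We assume the following.
\begin{itemize}
\item[(A1)] The noise $\Lambda$ consists of i.i.d.\ variables $\Lambda(\{t\})$ if $\T=\Z$, and of the increments of a L\'evy process if $\T=\R$. Moreover, $\E\log(1+|\Lambda((0,1])|)<\infty$.
\item[(A2)] The kernel $g\ge0$ is integrable and log-concave, and its support starts at $0$. For $\T=\Z$ this means that $g(0)>0$, that $g(j)^2\ge g(j-1)g(j+1)$, and that $g$ has no zero between two positive values.
\item[(A3)] The representation is invertible: $\Lambda((s,t])$ is $\F_t^X$-measurable for all $s<t$.
\end{itemize}
Condition (A3) is verified for the usual models in Example \ref{ex:kernels}. By (A2), the kernel is bounded and decays exponentially. By (A1), $\int f\,d\Lambda$ exists whenever $|f(s)|\le Ce^{-c|s|}$, and dominated convergence in probability holds for such integrands (for $\T=\R$, cf.\ \cite[Section 17]{Sato}).

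The following lemma is the core of the argument. A random point moves in directions which turn monotonically, while its law stays the same.

\begin{lemma}\label{lem:sweep}
Let $V_k=(y_k,z_k)$, $k=0,\dots,n$, be identically distributed random vectors in $\R^2$. Suppose that for some numbers $0=r_0\le r_1\le\dots\le r_n<\infty$,
\begin{equation}\label{eq:slope}
z_k-z_{k-1}=r_k(y_k-y_{k-1}),\qquad k=1,\dots,n .
\end{equation}
Then
\[
\Gamma:=\Pp(y_0>0,\ z_0>0)-\Pp(y_n>0,\ z_0>0)\ge0 .
\]
Moreover, with $I_k=\I\{z_k\le r_ky_k\}$, we have $\Gamma\ge\Pp(I_0\ne I_j,\ I_j\ne I_k)$ for $0<j<k\le n$.
\end{lemma}

\begin{proof}
Put $r_{n+1}=\infty$ and $I_{n+1}=\I\{y_n>0\}$. The sectors
\[
S_k=\{(y,z): y>0,\ r_ky<z\le r_{k+1}y\},\qquad k=0,\dots,n,
\]
form a partition of $(0,\infty)^2$. By \eqref{eq:slope}, $I_{k+1}=\I\{z_k\le r_{k+1}y_k\}$ for $k<n$. Since $r_k\le r_{k+1}$, it follows that
\[
\{I_k=0,\ I_{k+1}=1\}=\{V_k\in S_k\},\qquad k=0,\dots,n .
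\]
Let $U$ be the number of steps from $0$ to $1$ in the sequence $I_0,\dots,I_{n+1}$. As all $V_k$ have the law of $V_0$,
\[
\E U=\sum_{k=0}^n\Pp(V_0\in S_k)=\Pp(y_0>0,\ z_0>0).
\]
Therefore $\Gamma=\E\big[U-\I\{I_0=0,\,I_{n+1}=1\}\big]$. The variable in brackets is nonnegative. It is at least $1$ if $(I_0,I_j,I_k)$ equals $(1,0,1)$ or $(0,1,0)$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume {\rm (A1)--(A3)}. For every horizon $\tau$ and every law-preserving forecast $Y$,
\begin{equation}\label{eq:main}
\Pp\big(X(t+\tau)>a,\ Y(t)>b\big)\le \Pp\big(X(t+\tau)>a,\ X(t)>b\big),\qquad t\in\T,\ a,b\in\R .
\end{equation}
In particular, persistence minimizes \eqref{eq:err} for all levels and windows simultaneously.
\end{theorem}

\begin{proof}
By a time shift we may take $t=0$. By (A3), the noise after a time $s$ is $\F^X_\infty$-measurable. It is also independent of $\F^X_s$. Hence \eqref{eq:causal} gives
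\begin{equation}\label{eq:indep}
\F^X_s\vee\F^Y_s\ \text{ is independent of the restriction of $\Lambda$ to }(s,\infty).
\end{equation}
Again by (A3), each integral $\int f\,d\Lambda$ is a.s.\ a measurable function of $X$, which involves only the path up to time $s$ if $f$ vanishes after $s$. Denote the same function of $Y$ by $\int f\,d\Lambda'$. Since $Y$ is law-preserving, $\Lambda'$ is a copy of $\Lambda$, and $Y(s)=\int g(s-w)\,\Lambda'(dw)$ a.s.

For $s\le0$ put
\[
f_0(s)=g(-s),\qquad r(s)=\frac{g(\tau-s)}{g(-s)},
\]
with $r(s)=0$ if $-s$ lies beyond the support of $g$. (For $\T=\R$, the point $s=0$ is ignored.) By (A2), $r$ is nondecreasing and $g(\tau-s)=r(s)f_0(s)$. Split $(-\infty,0]$ into consecutive intervals $J_1,\dots,J_n$, closed on the right, and set
\[
\xi_k=\int_{J_k}f_0\,d\Lambda,\qquad \xi'_k=\int_{J_k}f_0\,d\Lambda',\qquad r_k=\inf_{J_k}r,\qquad N=\int_{(0,\tau]}g(\tau-s)\,\Lambda(ds).
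\]
Replace the true noise by that of the forecast, starting from the remote past:
\begin{equation}\label{eq:hybrid}
y_k=\sum_{j\le k}\xi_j'+\sum_{j>k}\xi_j-b,\qquad z_k=\sum_{j\le k}r_j\xi_j'+\sum_{j>k}r_j\xi_j+N-a .
\end{equation}
The vector $(\xi_1',\dots,\xi_k')$ has the law of $(\xi_1,\dots,\xi_k)$. By \eqref{eq:indep}, it is independent of $(\xi_{k+1},\dots,\xi_n,N)$. So all $(y_k,z_k)$ have the same law, and \eqref{eq:slope} clearly holds. As $y_0=X(0)-b$ and $y_n=Y(0)-b$, Lemma \ref{lem:sweep} yields
\[
\Pp\big(z_0>0,\ Y(0)>b\big)\le\Pp\big(z_0>0,\ X(0)>b\big).
\]

Now let the right endpoint of $J_1$ tend to $-\infty$, and let the other intervals shrink (to single points if $\T=\Z$). The step function with values $r_k$ is bounded by $r$ and converges to it almost everywhere. Hence $z_0\to X(\tau)-a$ in probability. This proves \eqref{eq:main} if $a$ is not an atom of $X(\tau)$. Both sides are right-continuous in $a$, so it holds for all $a$. For the last claim, take $a=b=u$ in \eqref{eq:err}.
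\end{proof}

\begin{remark}
Persistence is also optimal for every convex loss $\ell(X(t+\tau)-Y(t))$ with $\ell\ge0$ and $\ell(0)=0$. Indeed, $\ell(z-y)$ is a mixture of the functions $(z-y-c)_+=\int\I\{y\le w<z-c\}\,dw$ and $(y-z-c)_+$, and \eqref{eq:main} applies to each of them.
\end{remark}

For autoregressions, much less than the whole law is needed.

\begin{theorem}\label{thm:AR}
Let $\T=\Z$ and $X(t)=\sum_{j=1}^pa_jX(t-j)+\Lambda(\{t\})$, where $1-\sum_j a_jz^j$ has no zeros with $|z|\le1$. Assume {\rm (A1)} and {\rm (A2)}. Then \eqref{eq:main} holds for every forecast $Y$ such that
\[
\big(Y(t+1),\dots,Y(t+p)\big)\stackrel{d}{=}\big(X(1),\dots,X(p)\big)\quad\text{for all }t\in\Z .
\]
\end{theorem}

\begin{proof}
Condition (A3) is evident, so \eqref{eq:indep} holds. For $k\le0$, let $X^k$ coincide with $Y$ up to time $k$ and afterwards follow the recursion with the true noise. By \eqref{eq:indep} and the assumption on $Y$, the vector $(X^k(0),X^k(\tau))$ has the law of $(X(0),X(\tau))$.

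The difference $X^k-X^{k-1}$ vanishes before time $k$ and solves the homogeneous recursion after it. So it is a random multiple of $g(\cdot-k)$. Lemma \ref{lem:sweep} thus applies to $(X^k(0)-b,\,X^k(\tau)-a)$, $k=-n,\dots,0$, with the slopes $r(k)$ of the previous proof. It gives
\[
\Pp\big(X^{-n}(\tau)>a,\ Y(0)>b\big)\le\Pp\big(X(\tau)>a,\ X(0)>b\big).
\]
The difference $X^{-n}(\tau)-X(\tau)$ is a linear combination of the tight variables $Y(-n-j)-X(-n-j)$, $0\le j<p$, with coefficients tending to zero. Let $n\to\infty$ and conclude as before.
\end{proof}

Next we show that, under mild extra conditions, a single level determines the optimal forecast.

\begin{theorem}\label{thm:unique}
Let $\T=\R$ and assume {\rm (A1)--(A3)}. Let $g$ be positive and strictly log-concave on $(0,\infty)$, and let $\Lambda$ have a Gaussian part or jumps of both signs. If a law-preserving forecast attains equality in \eqref{eq:main} for one choice of $t,a,b$, then $Y(s)=X(s)$ a.s.\ for every $s\le t$.
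\end{theorem}

\begin{proof}
Take $t=0$ and keep the notation of the proof of Theorem \ref{thm:main}. Now $r$ is positive, continuous and strictly increasing on $(-\infty,0)$. Put $\eta=X(0)-b$, $\zeta=X(\tau)-a$ and
\[
\phi(s)=\int_{(-\infty,s]}\Big(1-\frac{r(w)}{r(s)}\Big)f_0(w)\,(\Lambda'-\Lambda)(dw),\qquad s<0 .
\]
Fix $s<s'<0$, and use partitions in which $s$ and $s'$ are the right endpoints of intervals $J_j$ and $J_k$. Under refinement, $z_0\to\zeta$ and
\[
r_jy_j-z_j\to r(s)\big(\eta+\phi(s)\big)-\zeta
\]
in probability, and likewise for $k$ and $s'$. The law of $X(\tau)$ has a Gaussian part or an infinite L\'evy measure, so it has no atoms \cite[Theorem 27.4]{Sato}. Hence $\Gamma\to0$ by the assumed equality. The second claim of Lemma \ref{lem:sweep} and Fatou's lemma show that the events
\begin{gather*}
\big\{\zeta>0,\ \ \zeta/r(s)-\phi(s)<\eta<\zeta/r(s')-\phi(s')\big\},\\
\big\{\zeta<0,\ \ \zeta/r(s')-\phi(s')<\eta<\zeta/r(s)-\phi(s)\big\}
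\end{gather*}
have probability zero. If $\phi(s)\ne\phi(s')$, one of them describes a nonempty open set of points $(\eta,\zeta)$.

We claim that the conditional law of $(\eta,\zeta)$ given $\F^X_{s'}\vee\F^Y_{s'}$ has support $\R^2$. By \eqref{eq:indep}, it suffices that the independent variables $\int_{(s',0]}f_0\,d\Lambda$ and $N$ both have support $\R$. This is clear if there is a Gaussian part. Otherwise, as $g$ is continuous and constant on no interval, the support of each of their L\'evy measures contains a positive and a negative interval. Such intervals generate $\R$ as a semigroup, and the claim follows.

Since $\phi(s)$ and $\phi(s')$ are $\F^X_{s'}\vee\F^Y_{s'}$-measurable, we conclude that $\phi(s)=\phi(s')$ a.s. As $\phi(s)\to0$ in probability for $s\to-\infty$, all $\phi(s)$ vanish. Consequently,
\[
0=\frac{r(s')\phi(s')-r(s)\phi(s)}{r(s')-r(s)}=\int_{(-\infty,s]}f_0\,d(\Lambda'-\Lambda)+\int_{(s,s']}\frac{r(s')-r}{r(s')-r(s)}\,f_0\,d(\Lambda'-\Lambda).
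\]
The last integral tends to zero in probability as $s'\downarrow s$. So the first one vanishes for every $s<0$. Because $f_0$ is positive and continuous, $\Lambda'=\Lambda$ on $(-\infty,0)$, and the assertion follows.
\end{proof}

\begin{example}\label{ex:kernels}
Assume (A1). For $\T=\Z$, conditions (A2) and (A3) hold if $\sum_j g(j)z^j$ is a finite product of factors $1+cz$ and $(1-cz)^{-1}$ with $0\le c<1$. Indeed, convolution preserves log-concavity, and the inverse filter decays geometrically.

For $\T=\R$, they hold for the kernels
\begin{equation}\label{eq:gamma}
g(s)=s^{\kappa}e^{-\lambda s},\qquad s>0,\quad \kappa\ge0,\ \lambda>0,
\end{equation}
and their finite convolutions. With finite variance noise, \eqref{eq:gamma} yields the Mat\'ern covariance of smoothness $\kappa+1/2$. Theorem \ref{thm:unique} covers $\kappa>0$.

To check (A3), note that the reciprocal of the Laplace transform of $g$ is holomorphic and of polynomial growth in a half-plane $\operatorname{Re}z>-\epsilon$. Let $\psi$ be smooth with compact support in $(-\infty,t)$. By Laplace inversion, there is a continuous, exponentially decaying function $k$ supported in $(-\infty,t]$ with $\int k(w)g(w-s)\,dw=\psi(s)$ for all $s$. By (A1) and the Borel--Cantelli lemma, the underlying two-sided L\'evy process $L$ a.s.\ grows more slowly than any exponential. Hence $X(w)=\int L(w-s)\,dg(s)$ converges absolutely, and Fubini's theorem gives $\int kX\,dw=\int\psi\,d\Lambda$. This implies (A3).
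\end{example}

\begin{example}
Consider a field advected with velocity $\mathbf v\in\R^d$,
\[
X(t,x)=\int_{\R^{1+d}} g(t-s)\,\varphi\big(x-(t-s)\mathbf v-y\big)\,\Lambda(ds,dy).
\]
Here $g$ is given by \eqref{eq:gamma}, $\varphi$ is bounded and measurable with compact support, and $\Lambda$ is a homogeneous L\'evy basis with a finite logarithmic moment. On each line $\{(s,x+s\mathbf v):s\in\R\}$, the field is a moving average satisfying (A1)--(A3), whose law does not depend on $x$.

Let $Y$ be a law-preserving forecast of the field. Restrict $X$ to the line through $(t+\tau,x)$ and $Y$ to the line through $(t,x)$. The noise of the first restriction after time $s$ is $\F^X_\infty$-measurable and independent of $\F^X_s$. So \eqref{eq:indep} holds, and the proof of Theorem \ref{thm:main} applies. Hence
\[
Y(t,x)=X(t,x-\tau\mathbf v),
\]
which is law-preserving, is optimal for all levels and windows. This is the Lagrangian persistence used in precipitation nowcasting \cite{GZ}.
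\end{example}

\section{Extrapolation of Gaussian Sequences}\label{sect:Gauss}

Let $X$ be a centered, purely nondeterministic stationary Gaussian sequence with covariance function $C$ and Wold representation
\[
X(t)=\sum_{j\ge0}g_j\xi_{t-j},\qquad g_0>0 .
\]
The innovations $\xi_t$ are i.i.d.\ standard normal, so (A1) and (A3) hold. We put $g_j=0$ for $j<0$. Call a forecast \emph{stationary} if the pair $(X,Y)$ is stationary.

\begin{theorem}\label{thm:iff}
If $(g_j)$ is log-concave in the sense of {\rm (A2)}, then persistence is an optimal law-preserving forecast for all levels, windows and horizons. Otherwise, for $\tau=1$ and every sufficiently large level $u$, some stationary law-preserving forecast has a strictly smaller error than persistence.
\end{theorem}

\begin{proof}
A square summable log-concave sequence is summable, so the first claim follows from Theorem \ref{thm:main}. Suppose now that (A2) fails.

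\emph{Step 1: a favourable perturbation.} For $l\ge1$ and $\theta,\psi\in\R$ put
\[
B_i=\theta^2g_ig_{i+1}-2\theta\psi\, g_{i+1}g_{i-l}+\psi^2g_{i-l}g_{i-l+1},\qquad i\ge0 .
\]
Note that $\sum_i|B_i|<\infty$. We can choose $l,\theta,\psi$ and an index $m\ge0$ with $B_m<0$ and $g_{m+1}\ne0$, as follows.
\begin{itemize}
\item If $g_mg_{m+1}<0$ for some $m$, take $l=1$, $\theta=1$, $\psi=0$.
\item If $g_m=0\ne g_{m+1}$ for some $m\ge1$, take $l=m$, $\psi=1$, and $\theta$ large with the sign of $g_{m+1}$.
\item Otherwise $g$ is positive on an initial segment and zero after it, and $g_{m-1}g_{m+1}>g_m^2$ for some $m\ge1$. For $l=1$, the quadratic form $B_m$ in $(\theta,\psi)$ is then indefinite.
\end{itemize}

\emph{Step 2: a rule for applying it.} Put
\[
h_i=\frac{g_i+g_{i+1}}{\sqrt2\,(C(0)+C(1))},\qquad H_i=(h_i,\dots,h_{i+J}).
\]
Since $g_i\to0$ and $g_{m+1}\ne0$, the sequence $(h_{m+j})_{j\ge0}$ is not identically zero. It differs from $(h_{i+j})_{j\ge0}$ for every $i\ne m$, because otherwise it would be periodic and tend to zero. As $h_i\to0$, there exist $J$ and $\delta>0$ with $\|H_i-H_m\|\ge2\delta$ for all $i\ge0$, $i\ne m$.

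Take i.i.d.\ standard normal variables $\eta_t,\zeta_t$ and a phase $\omega$ uniform on $\{0,\dots,l\}$, independent of each other and of $X$. The sequences $\alpha=(\xi+\eta)/\sqrt2$ and $\beta=(\xi-\eta)/\sqrt2$ are independent and i.i.d.\ standard normal. Call a time $k$ \emph{active} if $k\equiv\omega\pmod{l+1}$ and
\begin{equation}\label{eq:trigger}
\|(\alpha_k,\dots,\alpha_{k-J})-uH_m\|<\delta u .
\end{equation}
The pairs $\{k,k+l\}$ with active $k$ are disjoint. For a small $\epsilon>0$ and each active $k$, set
\begin{align*}
\beta'_k&=\cos(\epsilon\theta)\,\beta_k+\sin(\epsilon\theta)\,\zeta_k,\\
\beta'_{k+l}&=\cos(\epsilon\psi)\,\beta_{k+l}+\sin(\epsilon\psi)\big(\sin(\epsilon\theta)\,\beta_k-\cos(\epsilon\theta)\,\zeta_k\big).
\end{align*}
At all other times, set $\beta'_t=\beta_t$. Given $(\alpha,\omega)$, the sequence $\beta'$ is i.i.d.\ standard normal. Hence
\[
Y(t)=\sum_{j\ge0}g_j\,\frac{\alpha_{t-j}+\beta'_{t-j}}{\sqrt2}
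\]
is a stationary law-preserving forecast.

\emph{Step 3: its error.} Given $(\alpha,\omega)$, the vectors $(Y(0),X(1))$ and $(X(0),X(1))$ are Gaussian with the same means and variances. The conditional covariance matrix of the second one is half its unconditional one, so it is nondegenerate. The conditional covariance of $Y(0)$ and $X(1)$ exceeds that of $X(0)$ and $X(1)$ by
\[
-\frac{\epsilon^2}{4}\sum_{i\ge0}B_i\,\I\{-i\text{ is active}\}+O(\epsilon^4),
\]
uniformly in $(\alpha,\omega)$. The derivative of a bivariate normal quadrant probability with respect to the covariance equals the density at the corner \cite{Pla}. Taking expectations and using Bayes' formula, we get
\[
\Pp\big(Y(0)>u,X(1)>u\big)-\Pp\big(X(0)>u,X(1)>u\big)=-\frac{\epsilon^2\,\varphi(u,u)}{4(l+1)}\sum_{i\ge0}B_i\,\pi_i(u)+o(\epsilon^2).
\]
Here $\varphi$ is the density of $(X(0),X(1))$, and $\pi_i(u)$ is the conditional probability of \eqref{eq:trigger} with $k=-i$, given $X(0)=X(1)=u$.

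Under this condition, $(\alpha_{-i},\dots,\alpha_{-i-J})$ is Gaussian with mean $uH_i$, and its covariance matrix is bounded by the identity. So $\pi_i(u)\to\I\{i=m\}$ as $u\to\infty$. By dominated convergence, $\sum_iB_i\pi_i(u)\to B_m<0$. For each large $u$ and then for small $\epsilon$, the difference above is positive, and \eqref{eq:err} completes the proof.
\end{proof}

Under squared loss, the problem reduces to a classical extremal problem, for any spectrum. Let $f=|\sum_jg_jz^j|^2$ on the unit circle. Integrals and the Hardy spaces $H^1,H^\infty$ refer to the normalized arc length.

\begin{theorem}\label{thm:L2}
Over all stationary law-preserving forecasts,
\[
\max\,\E\big[X(\tau)Y(0)\big]=\inf_{k\in zH^1}\|z^\tau f-k\|_{L^1}.
\]
The maximum is attained by a forecast which is jointly Gaussian with $X$. It is attained by persistence if and only if $j\mapsto C(\tau+|j|)$ is positive semidefinite on $\Z$.
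\end{theorem}

\begin{proof}
Let $\xi'$ be the innovations of $Y$ and $\theta_j=\E[\xi'_0\xi_{-j}]$. By \eqref{eq:indep}, $\theta_j=0$ for $j<0$. The Toeplitz matrix $(\E[\xi'_s\xi_t])$ is a contraction of $\ell^2$. So $\theta(z)=\sum_j\theta_jz^j$ lies in the unit ball of $H^\infty$, and $\E[X(\tau)Y(0)]=\int\theta z^\tau f$.

Conversely, take any $\theta$ in this ball with real coefficients. Filter $X$ by $\theta$ and add an independent Gaussian sequence with spectral density $(1-|\theta|^2)f$. This gives a law-preserving forecast with the same covariance $\int\theta z^\tau f$. The duality $H^\infty=(L^1/zH^1)^*$ \cite[Chapter IV]{Gar} now yields the formula and a maximizer. Its coefficients can be made real by averaging $\theta(z)$ and $\overline{\theta(\bar z)}$.

If $C(\tau+|j|)=\int z^j\,d\mu$ with a measure $\mu\ge0$, then
\[
\int\theta z^\tau f=\lim_{\rho\uparrow1}\sum_{j\ge0}\theta_j\rho^jC(\tau+j)=\lim_{\rho\uparrow1}\int\theta(\rho z)\,d\mu\le C(\tau).
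\]
Conversely, let $\theta=1$ be optimal. Take $\theta=e^{-\epsilon h}$, where $h=\sum_j h_jz^j$ is a real polynomial with $\operatorname{Re}h\ge0$ on the circle. Letting $\epsilon\downarrow0$ gives $\sum_jh_jC(\tau+j)\ge0$. Every nonnegative even trigonometric polynomial is the real part of such an $h$, so $C(\tau+|j|)$ is positive semidefinite.
\end{proof}

\begin{example}
By \cite[Lemma 3.1]{DMS}, a jointly Gaussian forecast with the correct univariate law is better at any level exactly when its covariance with the target is larger. Nonlinear forecasts behave differently. For fractionally integrated noise with parameter $\gamma\in(0,1/2)$,
\[
\frac{g_{j+1}}{g_j}=\frac{j+\gamma}{j+1},\qquad\frac{C(j+1)}{C(j)}=\frac{j+\gamma}{j+1-\gamma},
\]
and both ratios increase strictly. So $C$ is convex and decreases to zero, and $C(1+|j|)$ is positive semidefinite by P\'olya's criterion. Among stationary law-preserving one-step forecasts, persistence is therefore optimal in mean square, and no jointly Gaussian one beats it at any level. Yet by Theorem \ref{thm:iff} it is beaten at every sufficiently high level.
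\end{example}

\section{Numerical Comparison}\label{sect:num}

We compare the optimal errors under the univariate constraint of \cite{DMS} and under equality in law.

First, let $X$ be the centered Gaussian process with covariance $e^{-t^2/2}$, one of the test cases in \cite{DMS}. We sample it with mesh size $h$ and forecast the sampled sequence one step ahead. Put $q=e^{-h^2/2}$. By Jacobi's triple product and Euler's identity,
\[
\sum_{j\ge0}g_jz^j=\sigma\prod_{m\ge1}(1+q^{2m-1}z),\qquad\sigma^2=\prod_{m\ge1}(1-q^{2m}),\qquad\frac{g_{j+1}}{g_j}=\frac{q^{2j+1}}{1-q^{2j+2}}.
\]
The ratios decrease, so persistence is the best law-preserving forecast for every $h$. At the level $u=0$, its error probability is $\pi^{-1}\arccos q$. Under the univariate constraint, rescaled kriging from the whole past is optimal, with error probability $\pi^{-1}\arcsin\sigma$. These formulas give the following values.

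\begin{center}
\begin{tabular}{l|ccc}
 & $h=1$ & $h=0.5$ & $h=0.2$\\ \hline
univariate constraint & $0.251$ & $0.027$ & $1.3\cdot10^{-9}$\\
equality in law & $0.293$ & $0.156$ & $0.063$
\end{tabular}
\end{center}

Second, take the kernel \eqref{eq:gamma}, symmetric $\alpha$-stable noise with $1<\alpha\le2$, and $\tau\le1$. Write $X(\tau)=M+N$, where $M$ is the integral over $(-\infty,0]$. The variables $M$ and $N$ are independent, $M$ has a uniformly bounded density, and $\E|N|=O(\tau^{\kappa+1/\alpha})$. So $M$ has error probability $O(\tau^{\kappa+1/\alpha})$ at every level. Rescaling $M$ to the law of $X(0)$ at most doubles this, since the two excursion events are nested. Under equality in law, Theorems \ref{thm:speed} and \ref{thm:main} bound the error probability from below by $b_u(1)\,\tau/2$, and $b_u(1)>0$. The two constraints thus lead to different orders of the error whenever $\kappa+1/\alpha>1$.

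In summary, for invertible moving averages with log-concave kernels, any skill over persistence has to be paid for by a distortion of the law of the forecasts. For other kernels we have not determined the optimal level set error. There, Theorem \ref{thm:speed} gives a lower bound, and Theorem \ref{thm:iff} shows that the optimal forecast can differ from persistence.

\end{document}
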